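# Minimax Streaming Covariate Balancing under Treatment and Outcome Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass estimation of the average treatment effect (ATE) when memory is limited and the data-generating mechanism changes over time. Ren et al. (2026) bound the error of a feature-coreset estimator with $d$ random features by $O(\varepsilon+d^{-1/4}+n^{-1/2})$ plus two data-dependent terms, using $O(d\log n/\varepsilon^2)$ memory. We give an estimator that stores $O(d\log d)$ numbers and has error

$$O\Big(\sqrt{\tfrac{1+V}{\eta n}}+\sqrt{\tfrac{\log(d/\eta)}{d}}\Big)$$

with no residual terms. Here $\eta$ is the overlap constant and $V$ is the unknown total drift of the outcome functions. The treatment policy may change arbitrarily and may even read the estimator's memory. We also prove lower bounds. With $M$ bits, the minimax error in this model is $\sqrt{(1+V)/(\eta n)}+M^{-1/2}$, where the first term is sharp up to constants and the second up to logarithmic factors. In particular, a polynomially longer stream cannot compensate for a small memory.

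## 1. Introduction

In an observational study, the units that receive a treatment need not resemble those that do not. Covariate balancing corrects for this by weighting each group so that it matches the whole sample on a class of plausible outcome functions. For a ball in a reproducing kernel Hilbert space (RKHS), this gives root-$n$ ATE estimates without a propensity model (Wong & Chan, 2018; Kallus, 2020).

Streams add two difficulties. Past units cannot all be kept, and both the treatment policy and the outcome functions may change while data are being collected.

Ren et al. (2026) address this setting with FCore, which compresses each group into a coreset of $d$-dimensional random features and then optimizes weights on the coresets. Their main result, Eq. (17) of that paper, is the high-probability bound

$$|\widehat{\mathrm{ATE}}-\mathrm{ATE}|=O\big(\varepsilon+d^{-1/4}+n^{-1/2}\big)+O\big(\sqrt{\mathcal L_\Phi}\big)+O\big(\|\boldsymbol z_t\|_2+\|\boldsymbol z_c\|_2\big),\tag{1}$$

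with memory $O(d\log n/\varepsilon^2)$. The balancing loss $\mathcal L_\Phi$ and the norms of the weights $\boldsymbol z_t,\boldsymbol z_c$ are not bounded there. Even without these terms, certifying error $\varepsilon$ through (1) takes memory of order $\varepsilon^{-6}\log n$. The analysis also uses i.i.d. sampling and fixed outcome functions, so it does not quantify the cost of shift.

We replace compression and reweighting by a single greedy decision per unit, which determines whether its outcome enters a running sum. For any potential function, the greedy decision does at least as well in expectation as a randomized trial that treats with probability $\eta$. A potential built on a tree of time intervals then controls imbalance at every scale on which outcomes could drift.

The paper makes three contributions. 1) We prove an error bound with no residual terms under adaptive treatment shift and unknown outcome drift (Theorem 4.7). For fixed overlap, error $\varepsilon$ takes $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ stored numbers. 2) We show that the dependence on sample size, overlap and drift is optimal up to constants, and that the dependence on memory is optimal up to logarithms (Corollary 5.2). 3) We show that the root-$n$ rate needs $\Omega(\eta n)$ bits even on i.i.d. streams, which our method matches up to logarithms.

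## 2. Related Work

**Causal effect estimation.** Offline kernel balancing is root-$n$ consistent (Wong & Chan, 2018; Kallus, 2020) and, under further conditions, efficient (Hirshberg et al., 2019). Kim et al. (2023) scale it up with Nyström approximations. On an i.i.d. stream, one can apply kernel balancing to a subsample of $O(\varepsilon^{-2})$ units, which takes $O(p\varepsilon^{-2})$ numbers in dimension $p$. Luo et al. (2024) update parametric estimators online. Deshpande et al. (2018) build weights sequentially to debias linear regression on adaptively collected data.

The closest work is Ren et al. (2026). To our knowledge, neither it nor the works above give a minimax rate that accounts for memory or for drift.

**Discrepancy and online learning.** Greedy minimization of a potential goes back to Spencer (1977) and Raghavan (1988). Related rules appear in streaming coresets (Karnin & Liberty, 2019), online thinning (Dwivedi et al., 2019) and defensive forecasting (Vovk et al., 2005). Our potential combines three known devices: the Hilbert-space $\cosh$ inequality of Pinelis (1994), the running-maximum transform of Dawid et al. (2011), and partition tree weighting (Veness et al., 2013). The analysis uses adaptive partitions in the style of Birman & Solomyak (1967). The rate $\sqrt{n(1+V)}$ is familiar from dynamic regret (Zhang et al., 2018).

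Here the algorithm can select only from units that an unknown policy has chosen to treat, and the cost of this restriction must be tracked sharply in $\eta$.

**Memory lower bounds.** Tradeoffs between memory and samples are known for many i.i.d. problems (Steinhardt et al., 2016; Raz, 2018; Pensia et al., 2026). Our i.i.d. bound uses the chain-rule approach common in that literature. Policies that see the estimator's state are white-box adversaries in the sense of Ajtai et al. (2022). Our main lower bound steers a value function by backward induction, as in impossibility arguments for the sources of Santha & Vazirani (1986).

The adversary in that bound corrupts no data. Its covariates are i.i.d., its outcome model is fixed, and it only moves the propensity within $[1/4,3/4]$.

## 3. Problem Formulation and Notation

Unit $i$ has covariates $x_i\in\mathcal X\subset\mathbb R^p$, treatment $a_i\in\{0,1\}$ and outcome $y_i$. The estimator has a public random seed $\omega$, which in our method holds the random features. Let $\mathcal G_i$ be the $\sigma$-field of the seed and of everything that has happened through unit $i$.

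**Streaming with shifts.** The covariates $x_i$ and the outcome regression functions $r_{0,i},r_{1,i}$ are arbitrary sequences, fixed independently of the seed.

**Assumption 3.1** (Overlap and outcome noise). For every $i$,

$$\eta\le \mathbb P(a_i=1\mid\mathcal G_{i-1})\le1-\eta,\qquad y_i=r_{a_i,i}(x_i)+\xi_i,$$

and $\mathbb E[e^{s\xi_i}\mid\mathcal G_{i-1},a_i]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

The propensity may therefore depend on the covariates, the outcome functions, the past data and the estimator's state. The target is

$$\theta_n=\frac1n\sum_{i=1}^n\big(r_{1,i}(x_i)-r_{0,i}(x_i)\big).$$

The i.i.d. model of Ren et al. is a special case, obtained by conditioning on the covariates.

**Memory constraint.** An *$M$-bit estimator* keeps a state $s_i\in\{0,1\}^M$, where $M\ge1$ and $s_0$ is fixed. It computes $s_i$ from $(i,s_{i-1},x_i,a_i,y_i,\omega)$ and its output from $(s_n,\omega)$. Both steps may use unlimited computation and fresh private coins. As in the memory bound of Ren et al., the read-only feature parameters are not counted. Our lower bounds give every estimator the same allowance.

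**Notation.** We write $\lesssim$ for an inequality up to a universal constant, and $\|\cdot\|$ for the Euclidean norm. The *path length* of a sequence $(\beta_i)$ is $\sum_i\|\beta_{i+1}-\beta_i\|$. For $w>0$, $\lfloor w\rfloor_2$ is the largest integer power of two not exceeding $w$.

## 4. Methodology

**Overview of TreeBal.** Fix an integer $B\ge2$, which will be about $1/\eta$. For each arm $a$, the method selects some of the units with $a_i=a$, indicated by $b_{a,i}\in\{0,1\}$. It reports

$$\hat\theta_n=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_a=\frac Bn\sum_{i=1}^nb_{a,i}\,y_i .\tag{2}$$

The selected units themselves are never stored.

**Choice of function class.** Let $\nu$ be a probability distribution and let $|\psi(x;h)|\le1$. The RKHS of the kernel $\mathbb E_{h\sim\nu}[\psi(x;h)\psi(x';h)]$ is

$$\mathcal H=\big\{f=\mathbb E_{h\sim\nu}[g(h)\psi(\cdot\,;h)]:g\in L^2(\nu)\big\}.$$

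The norm $\|f\|_{\mathcal H}$ is the least $L^2(\nu)$ norm of a representing $g$. The minimizing $g$ depends linearly on $f$, and $\sup_x|f(x)|\le\|f\|_{\mathcal H}$.

**Assumption 4.1** (Outcome class and drift). For $a\in\{0,1\}$,

$$\max_{i\le n}\|r_{a,i}\|_{\mathcal H}\le C,\qquad\sum_{i<n}\|r_{a,i+1}-r_{a,i}\|_{\mathcal H}\le CV.$$

With $V=0$, this covers both the integral feature class of Ren et al., in which $|g|\le C$, and the RKHS ball to which their analysis specializes.

Draw $h_1,\dots,h_d$ independently from $\nu$, where $d\ge2$. Let $\bar\psi$ be $\psi$ rounded toward zero to a multiple of $1/d$, and put

$$\phi(x)=\tfrac1{\sqrt2}\Big(1,\tfrac1{\sqrt d}\bar\psi(x;h_1),\dots,\tfrac1{\sqrt d}\bar\psi(x;h_d)\Big),\qquad\|\phi(x)\|\le1 .$$

### 4.1. Discrepancy-Based Greedy Selection

Fix an arm $a$, write $b_i=b_{a,i}$, and set $z_i=1-Bb_i$. The imbalance between the stream and the weighted selection is $\sum_iz_i\phi(x_i)$.

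**Greedy rule.** Suppose a potential will equal $w^{(1)}$ if unit $i$ is selected and $w^{(0)}$ otherwise, and that both values are $\mathcal G_{i-1}$-measurable. We take

$$b_i=\mathbf 1\{a_i=a\ \text{ and }\ w^{(1)}<w^{(0)}\}.\tag{3}$$

**Lemma 4.2** (Comparison with a randomized trial). *If $B\ge1/\eta$, then*

$$\mathbb E[w^{(b_i)}\mid\mathcal G_{i-1}]\le(1-\tfrac1B)\,w^{(0)}+\tfrac1B\,w^{(1)}.$$

*Proof.* The left side equals $w^{(0)}-\mathbb P(a_i=a\mid\mathcal G_{i-1})(w^{(0)}-w^{(1)})_+$, and the probability is at least $1/B$. ∎

It is thus enough to find a potential that works under Bernoulli$(1/B)$ selection.

**Tree potential.** Let $H=\lceil\log_2d\rceil$. Cut time into consecutive epochs $E_0,E_1,\dots$ with $|E_j|=B2^{\min(j,H)}$. Repeated halving turns each epoch into a binary tree of intervals. A node of height $l$ has length $B2^l$, and leaves have height $0$.

For a node $I$ and a time $t\ge0$, set $\lambda_I=(B|I|)^{-1/2}$ and

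$$S_I(t)=\sum_{i\in I,\ i\le t}z_i\phi(x_i),\qquad L_I(t)=\cosh\big(\lambda_I\|S_I(t)\|\big)\,e^{-|I\cap[1,t]|/|I|},$$

$$L_I^*(t)=\max_{0\le s\le t}L_I(s),\qquad A_I(t)=\frac{L_I^*(t)+L_I(t)}{2\sqrt{L_I^*(t)}}.$$

For a leaf, let $W_I=A_I$. For a node with left child $I'$ and right child $I''$, let

$$W_I(t)=\begin{cases}\frac12A_I(t)+\frac12W_{I'}(t),&t\le\max I',\\[2pt]\frac12A_I(t)+\frac12\lfloor W_{I'}(t)\rfloor_2\,W_{I''}(t),&t>\max I'.\end{cases}\tag{4}$$

Each $W_I$ equals $1$ before $I$ begins and is constant once $I$ ends. The rounding serves only to keep the state finite. During epoch $E_j$, we apply rule (3) to the potential $W_{E_j}$.

**Lemma 4.3** (Properties of the potential). *Let $I$ be a node.*

*(a) Fix $t\in I$ and $b_1,\dots,b_{t-1}$. The average of $W_I(t)$ over $b_t\sim\mathrm{Ber}(1/B)$ is at most $W_I(t-1)$.*

*(b) Put $D_J(t)=\max_{s\le t}\|S_J(s)\|$. For every $t$ and every partition $\mathcal P$ of $I$ into nodes,*

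$$\sum_{J\in\mathcal P}\lambda_JD_J(t)\le2\log W_I(t)+9|\mathcal P|.$$

*Proof.* See Appendix A. ∎

**Streaming balance.** We say that the *level-$\delta$ check passes* at time $n$ if

$$\Gamma_k:=\sum_{j\ge0}2^{-(k-j)_+/2}\log W_{E_j}(n)\le\log\frac1\delta+\frac{n}{B2^k}\tag{5}$$

for every integer $0\le k\le H$ with $B2^k\le n$.

**Theorem 4.4** (Balance against drifting test functions). *Let $n\ge B$ and $\delta\in(0,1)$.*

*(a) If $B\ge1/\eta$, the check passes with probability at least $1-\delta$.*

*(b) Suppose the check passes. Then for every $v\ge0$ and every sequence $\beta_1,\dots,\beta_n$ in the unit ball of $\mathbb R^{d+1}$ with path length at most $v$,*

$$\Big|\frac1n\sum_{i=1}^nz_i\langle\beta_i,\phi(x_i)\rangle\Big|\le256\big(d^{-1/2}+\sqrt q+q\big),\qquad q=\frac{B\,(v+\log(e/\delta))}{n}.$$

*Proof.* See Appendix B. ∎

### 4.2. Error Decomposition

The selections depend on the random features, so a concentration bound for a fixed pair of measures would not apply to them. We approximate the outcome functions instead. The next lemma extends the $d^{-1/2}$ approximation of Rahimi & Recht (2008) to a whole path in the RKHS ball, while preserving its length.

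**Lemma 4.5** (Approximation of a path). *Let $\ell=\log(3d/(\eta\delta))$. With probability at least $1-2\delta$ over the features, there is a sequence $(\beta_i)_{i\le n}$ in the unit ball, of path length at most $V$, whose residuals*

$$\rho_i=r_{a,i}(x_i)-2\sqrt2\,C\langle\beta_i,\phi(x_i)\rangle$$

*satisfy $|\rho_i|\le3C$ for all $i$, and $|\rho_i|\le6C\sqrt{\ell/d}$ for all but at most $\eta n/d$ indices.*

*Proof.* See Appendix C. ∎

**Decomposition.** With this sequence,

$$\hat\mu_a-\frac1n\sum_ir_{a,i}(x_i)=e_{\rm bal}+e_{\rm app}+e_{\rm noi},\tag{6}$$

where

$$e_{\rm bal}=-\frac{2\sqrt2\,C}{n}\sum_iz_i\langle\beta_i,\phi(x_i)\rangle,\qquad e_{\rm app}=-\frac1n\sum_iz_i\rho_i,\qquad e_{\rm noi}=\frac Bn\sum_ib_i\xi_i .$$

Theorem 4.4 controls the first term and Lemma 4.5 the second. The third is a martingale.

**Lemma 4.6** (Outcome noise). *For every $K>0$, the probability that both $\frac Bn\sum_ib_i\le K$ and $|e_{\rm noi}|>\sigma\sqrt{2KB\log(2/\delta)/n}$ is at most $\delta$.*

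*Proof.* Assume $\sigma>0$. Since $b_i$ is determined by $\mathcal G_{i-1}$ and $a_i$, the variable $\exp(s\sum_i b_i\xi_i-\frac12s^2\sigma^2\sum_i b_i)$ has mean at most $1$. Apply Markov's inequality with $s=\pm\sigma^{-1}\sqrt{2B\log(2/\delta)/(Kn)}$. ∎

### 4.3. Overall Algorithm

---
**Algorithm 1** TreeBal

**Input:** the stream, an integer $B$, and a number of features $d$.

1. Draw $h_1,\dots,h_d$ and set $T_0=T_1=0$.
2. For $i=1,2,\dots$, compute $\phi(x_i)$. Then, for each arm $a$:
   - Evaluate the root potential (4) of the current epoch for both values of $b_{a,i}$.
   - Choose $b_{a,i}$ by rule (3).
   - Update the nodes that contain $i$, and add $b_{a,i}y_i$ to $T_a$.
3. At any time $n$, report $\hat\theta_n=B(T_1-T_0)/n$.
---

**Complexity guarantee.** At most $H+1$ nodes contain the current time. For each of them, we keep $S_I$, the position and vector at which $L_I^*$ was attained, and the rounded value of a finished left child. This is $O(d\log d)$ numbers. A unit takes $O(pd+d\log d)$ operations when $\psi$ costs $O(p)$ to evaluate.

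Up to fixed scale factors, the entries of $S_I$ are integers of size at most $2d^2B^2$. Also $\frac12\le A_I\le e^{|I|}$, so $\frac14\le W_I\le e^{|I|}$ by induction, and the exponent of a rounded value takes $O(\log(dB))$ bits. Apart from the clock and $T_0,T_1$, the state therefore occupies $O(d\log d\,\log(dB))$ bits, whatever the length of the stream.

**Main theoretical result.**

**Theorem 4.7** (ATE error under shift). *Suppose Assumptions 3.1 and 4.1 hold, $1/\eta\le B\le2/\eta$, and $\eta n\ge2(V+\log(e/\delta))$. With probability at least $1-\delta$,*

$$|\hat\theta_n-\theta_n|\lesssim\frac{C\sqrt{V+\log(e/\delta)}+\sigma\sqrt{\log(e/\delta)}}{\sqrt{\eta n}}+C\sqrt{\frac{\log(d/(\eta\delta))}{d}}.\tag{7}$$

*Algorithm 1 does not use $n$, $V$, $C$, $\sigma$ or $\delta$.*

*Proof.* See Appendix D. ∎

*Remark.* In the i.i.d. model, Hoeffding's inequality gives $|\theta_n-\mathrm{ATE}|\le2C\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$. For fixed $C,\sigma,\eta,\delta$, the bound (1) is thus replaced by

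$$|\hat\theta_n-\mathrm{ATE}|=O\big(n^{-1/2}+\sqrt{\log d/d}\,\big).$$

**Unknown overlap.** The check (5) needs only $H+1$ further running sums, so it can be used to choose $B$.

**Proposition 4.8** (Adaptation to overlap). *Given $\delta$ and $N\ge n$, run Algorithm 1 with shared features for every power of two $2\le B\le N$. For each arm, use the smallest $B$ whose level-$\delta/8$ check passes, and report $0$ if there is none. Under the remaining assumptions of Theorem 4.7, the resulting estimate satisfies (7) with probability at least $1-\delta$.*

*Proof.* See Appendix D. ∎

This multiplies time and memory by at most $\log_2N$.

## 5. Lower Bounds

The lower bounds hold for the Gaussian kernel, the kernel used in the experiments of Ren et al. Let $\mathcal X$ be the unit sphere of $\mathbb R^p$, and let

$$\psi(x;(w,u))=\cos(\langle w,x\rangle+u),\qquad w\sim N(0,I_p),\quad u\sim\mathrm{Unif}[0,2\pi].$$

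Call a stream *admissible* if it satisfies Assumptions 3.1 and 4.1 with $C=\sigma=1$ and $|y_i|\le1$. The dimension-free minimax risk is

$$R(n,M,\eta,V)=\sup_p\ \inf_{M\text{-bit }\hat\theta}\ \sup_{\text{admissible streams}}\mathbb E|\hat\theta-\theta_n|.$$

**Theorem 5.1** (Lower bounds). *Let $\eta\le1/4$ and $V\ge0$.*

*(a) (Outcome shift.) For every $M$, and even with noiseless outcomes,*

$$R\gtrsim\min\Big\{1,\sqrt{\tfrac{1+V}{\eta n}}\Big\}.$$

*(b) (Treatment shift.) For $n\ge4\cdot10^4$,*

$$R\gtrsim\big((M+\log n)\log n\big)^{-1/2}.$$

*This holds with i.i.d. covariates, fixed outcome functions and propensities in $[1/4,3/4]$.*

*(c) (No shift.) If $\eta n\ge1$, there is a dimension $p$ in which every $M$-bit estimator has*

$$\mathbb E|\hat\theta-\mathrm{ATE}|\gtrsim(\eta nM)^{-1/4}$$

*on some admissible i.i.d. stream that is independent of the estimator's randomness.*

*Proof.* See Appendices E–G. ∎

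The policy in (b) reads the estimator's state. If the estimator uses no private coins, this state is a function of the seed and the past data.

**Corollary 5.2** (Minimax rate). *For $n\ge2$, $\eta\le1/4$, $V\ge0$ and $M\ge\log n$,*

$$\min\Big\{1,\sqrt{\tfrac{1+V}{\eta n}}+\tfrac1{\sqrt{M\log n}}\Big\}\lesssim R(n,M,\eta,V)\lesssim\min\Big\{1,\sqrt{\tfrac{1+V}{\eta n}}+\sqrt{\tfrac{\log^3n}{M}}\Big\}.$$

*Proof.* The lower bound follows from (a) and (b). For $n<4\cdot10^4$, part (a) alone gives $R\gtrsim1$.

The estimate $0$ has error at most $2$. For the upper bound, we may therefore assume that $\eta n\ge1$ and that $M/\log^3n$ exceeds a large constant. Run Algorithm 1 with $B=\lceil1/\eta\rceil$ and $d=\min\{n^2,\lfloor cM/\log^2n\rfloor\}$. Round the outcomes to multiples of $1/n$, which changes the estimate by $O(B/n)$. For a small universal $c$, the state then fits in $M$ bits.

Clip the output to $[-2,2]$. The bound (7) now holds for every $\delta$, since it is trivial when the condition on $\eta n$ fails. Integrating over $\delta$ gives the claim. ∎

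By part (c), error $O((\eta n)^{-1/2})$ requires $M\gtrsim\eta n$ even without shift. By the corollary, $O(\eta n\log^3n)$ bits suffice for this error when $V=O(1)$, under any treatment shift.

## 6. Conclusion

Greedy selection with a tree potential attains the minimax error for streaming ATE estimation under treatment and outcome shift, up to a factor $\log^2n$ in the memory term. The results are theoretical, and the constants have not been optimized. The lower bounds use a growing dimension, so less memory may suffice when $p$ is fixed. If the estimator's randomness and state are hidden from the policy, only parts (a) and (c) of Theorem 5.1 apply, and we leave the exact tradeoff in that case open.

# Appendix

Appendices A–D prove the upper bounds and Appendices E–G the lower bounds. Auxiliary symbols are reused between proofs.

## A. Proof of Lemma 4.3

**Part (a).** Write $\bar{\mathbb E}$ for the average over $b_t\sim\mathrm{Ber}(1/B)$. Then $\bar{\mathbb E}z_t=0$, $\bar{\mathbb E}z_t^2=B-1$ and $\lambda_I|z_t|\le1$.

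The function $f(s)=\cosh\|s\|$ is smooth. Its Hessian has eigenvalues $\cosh\|s\|$ and $\sinh\|s\|/\|s\|$, both at most $f(s)$. Also $f(s+\tau u)\le e^\tau f(s)$ for $\|u\|\le1$ and $\tau\ge0$. Since $\int_0^1(1-\tau)e^\tau d\tau<1$, Taylor's formula gives

$$f(s+u)\le f(s)+\langle\nabla f(s),u\rangle+\|u\|^2f(s)\qquad(\|u\|\le1).$$

Take $s=\lambda_IS_I(t-1)$ and $u=\lambda_Iz_t\phi(x_t)$. Since $\lambda_I^2B=1/|I|$,

$$\bar{\mathbb E}L_I(t)\le(1+1/|I|)\,e^{-1/|I|}L_I(t-1)\le L_I(t-1).$$

Next, put $m=L_I^*(t-1)$. Then

$$A_I(t)\le\frac{m+L_I(t)}{2\sqrt m}.$$

This is an equality if $L_I(t)\le m$. Otherwise $A_I(t)=\sqrt{L_I(t)}$, and it is the AM–GM inequality. Hence $\bar{\mathbb E}A_I(t)\le A_I(t-1)$, which proves (a) for leaves.

For other nodes, use induction on height. If $t\in I'$, the claim follows from the first line of (4). If $t\in I''$, then $W_{I'}(t)=W_{I'}(t-1)$, so

$$\bar{\mathbb E}W_I(t)\le\tfrac12A_I(t-1)+\tfrac12\lfloor W_{I'}(t-1)\rfloor_2\,W_{I''}(t-1).$$

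The right side equals $W_I(t-1)$ unless $t-1=\max I'$. In that case $W_{I''}(t-1)=1$, and the right side is at most $W_I(t-1)$.

**Part (b).** Both lines of (4) give $W_I\ge\frac14A_I$ and $W_I\ge\frac14W_{I'}W_{I''}$, because $W_{I''}=1$ in the first line. By induction,

$$W_I\ge4^{-(2|\mathcal P|-1)}\prod_{J\in\mathcal P}A_J .$$

Moreover $L_J^*\ge e^{\lambda_JD_J}/(2e)$, so $A_J\ge\frac12\sqrt{L_J^*}\ge\frac15e^{\lambda_JD_J/2}$. Thus

$$W_I\ge80^{-|\mathcal P|}\exp\Big(\tfrac12\sum_{J\in\mathcal P}\lambda_JD_J\Big).$$

Taking logarithms and using $2\log80<9$ proves (b). ∎

## B. Proof of Theorem 4.4

**Part (a).** By Lemmas 4.2 and 4.3(a), each $W_{E_j}$ is a nonnegative supermartingale that equals $1$ until its epoch begins. By Jensen's inequality, for $\alpha\in[0,1]$,

$$\mathbb E\big[W_{E_j}(n)^\alpha\mid\mathcal G_{\min E_j-1}\big]\le1 .$$

Conditioning epoch by epoch gives $\mathbb Ee^{\Gamma_k}\le1$. By Markov's inequality, the check fails with probability at most

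$$\delta\sum_{k:\,B2^k\le n}e^{-n/(B2^k)}\le\delta\sum_{m\ge0}e^{-2^m}<\delta .$$

**Part (b).** Fix $0\le k\le H$ with $B2^k\le n$, and set $\beta_i=\beta_n$ for $i>n$. For a node $I$, let $v_I$ be the path length of $(\beta_i)_{i\in I}$, let $D_I=D_I(n)$, and put

$$X_I=\Big|\sum_{i\in I,\ i\le n}z_i\langle\beta_i,\phi(x_i)\rangle\Big| .$$

**Step 1: Partition an epoch.** Take an epoch $E_j$ that meets $[1,n]$, and let $k_j=\min(k,j)$. Call a node $I$ of height $l\le k_j$ *heavy* if $v_I>2^{(k_j-l)/2}$. Start from the nodes of height $k_j$, and keep splitting heavy nodes that are not leaves. Let $\mathcal P_j$ be the resulting partition.

There are at most $v_{E_j}2^{-(k_j-l)/2}$ heavy nodes of height $l$. Summing over $l$,

$$|\mathcal P_j|\le\frac{|E_j|}{B2^{k_j}}+4v_{E_j}.$$

**Step 2: Bound each piece.** Suppose $I\in\mathcal P_j$ has height $l$ and is not heavy. Summation by parts gives

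$$X_I\le(1+v_I)D_I\le2\cdot2^{(k_j-l)/2}D_I=2B2^{k_j/2}\lambda_ID_I .$$

Otherwise $I$ is a leaf. Using $|z_i|\le2-z_i$ and the constant coordinate of $\phi$,

$$X_I\le\sum_{i\in I,\ i\le n}|z_i|\le2B+\sqrt2\,D_I\le2B(1+\lambda_ID_I).$$

In both cases $X_I\le2B2^{k_j/2}(1+\lambda_ID_I)$. Lemma 4.3(b) and Step 1 now give

$$X_{E_j}\le20|E_j|2^{-k_j/2}+80B2^{k/2}v_{E_j}+4B2^{k_j/2}\log W_{E_j}(n).$$

**Step 3: Sum over epochs.** For the epochs with $j<k$,

$$\sum_{j<k}|E_j|2^{-k_j/2}=B\sum_{j<k}2^{j/2}\le3B2^{k/2}\le3n2^{-k/2}.$$

Each epoch has length at most $B$ plus the total length of its predecessors. The epochs that meet $[1,n]$ therefore have total length at most $3n$, and those with $j\ge k$ add at most $3n2^{-k/2}$ to the sum above.

The logarithmic terms add up to $4B2^{k/2}\Gamma_k$. By (5),

$$\frac1n\sum_jX_{E_j}\le124\cdot2^{-k/2}+80\cdot2^{k/2}q .$$

If $q>1$, take $k=0$. Otherwise take $k=\min\{H,\lfloor\log_2(1/q)\rfloor\}$, which is allowed because $B2^k\le B/q\le n$. Then $2^{k/2}q\le\sqrt q$ and $2^{-k/2}\le d^{-1/2}+\sqrt{2q}$. Since $124\sqrt2+80<256$, the claim follows. ∎

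## C. Proof of Lemma 4.5

By scaling, assume $C=1$. Put $T=\sqrt{d/\ell}$.

**Step 1: Two tail bounds.** Let $U_1,\dots,U_d$ be i.i.d. with $|U_j|\le T$ and $\mathbb EU_j^2\le1$. We use $e^u\le1+u+u^2$ on $[-1,1]$ and $e^u\le1+2u$ on $[0,1]$. Since $d/T^2=\ell$, these give

$$\mathbb E\exp\Big(\pm\sum_j\frac{U_j-\mathbb EU_j}{T}\Big)\le e^\ell,\qquad\mathbb E\exp\Big(\sum_j\frac{U_j^2}{T^2}\Big)\le e^{2\ell}.$$

By Markov's inequality,

$$\mathbb P\Big(\Big|\frac1d\sum_jU_j-\mathbb EU_1\Big|>\frac2T\Big)\le2e^{-\ell},\qquad\mathbb P\Big(\frac1d\sum_jU_j^2>3\Big)\le e^{-\ell}.\tag{8}$$

**Step 2: Truncate the whole path.** Let $g_i$ be the minimal representative of $r_{a,i}$. Put $\Delta_i=\|g_{i+1}-g_i\|_{L^2(\nu)}$ and $V_0=\sum_{i<n}\Delta_i\le V$. When $\Delta_i=0$, take $g_{i+1}=g_i$ pointwise. Define $G\ge0$ by

$$G^2=\frac1{V_0}\sum_{i:\,\Delta_i>0}\frac{(g_{i+1}-g_i)^2}{\Delta_i},$$

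with $G=0$ if $V_0=0$. Then $\mathbb EG^2\le1$.

Let $\tilde g_i$ be $g_i$ clipped to $[-T,T]$ and multiplied by $\mathbf 1\{G\le T\}$. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb E|g_i-\tilde g_i|\le\mathbb E\big[|g_i|\mathbf 1\{|g_i|>T\}\big]+\mathbb E\big[|g_i|\mathbf 1\{G>T\}\big]\le2/T.\tag{9}$$

Set $\gamma_i=d^{-1/2}(\tilde g_i(h_j))_{j\le d}$. Let $\gamma_i'$ be its projection onto the ball of radius $2$, and let $\beta_i=(0,\gamma_i'/2)$. Then

$$\rho_i=r_{a,i}(x_i)-d^{-1/2}\sum_j\gamma'_{ij}\,\bar\psi(x_i;h_j),$$

so $|\rho_i|\le3$.

**Step 3: Path length.** Clipping is 1-Lipschitz, so Cauchy–Schwarz gives

$$\sum_i\|\gamma_{i+1}-\gamma_i\|\le\Big(V_0\sum_{i:\,\Delta_i>0}\frac{\|\gamma_{i+1}-\gamma_i\|^2}{\Delta_i}\Big)^{1/2}\le V_0\Big(\frac1d\sum_jG(h_j)^2\mathbf 1\{G(h_j)\le T\}\Big)^{1/2}.$$

By (8), this is at most $\sqrt3\,V$ except with probability $e^{-\ell}\le\delta$. Projection is also 1-Lipschitz, so $(\beta_i)$ then has path length at most $V$.

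**Step 4: Residuals.** Call $i$ *good* if $\|\gamma_i\|\le2$ and $\frac1d\sum_j\tilde g_i(h_j)\psi(x_i;h_j)$ is within $2/T$ of its mean. For good $i$ we have $\gamma_i'=\gamma_i$, and replacing $\psi$ by $\bar\psi$ costs at most $2/d$. Together with (9), this gives

$$|\rho_i|\le4/T+2/d\le6/T.$$

By (8), each index fails to be good with probability at most $3e^{-\ell}$. By Markov's inequality, with probability at least $1-\delta$, at most $3ne^{-\ell}/\delta=\eta n/d$ indices fail. ∎

## D. Proofs of Theorem 4.7 and Proposition 4.8

**Theorem 4.7.** Fix an arm and put $\delta'=\delta/8$. The assumptions give $B\le n$ and

$$q:=\frac{B(V+\log(e/\delta'))}{n}\le\frac{8(V+\log(e/\delta))}{\eta n}\le4 .$$

Except with probability $3\delta'$, the level-$\delta'$ check passes and the conclusion of Lemma 4.5 holds at level $\delta'$. We work on this event.

Theorem 4.4(b) holds for all sequences at once, so it applies to the random sequence of Lemma 4.5. It gives

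$$|e_{\rm bal}|\lesssim C(d^{-1/2}+\sqrt q).$$

Applied to the constant sequence $(1,0,\dots,0)$, it gives $\frac1n|\sum_iz_i|\lesssim1$. Hence $\frac Bn\sum_ib_i\le K$ for a universal constant $K$, and $\frac1n\sum_i|z_i|\le1+K$. Since $|z_i|\le B\le2/\eta$,

$$|e_{\rm app}|\le6(1+K)C\sqrt{\ell/d}+6C/d .$$

Finally, Lemma 4.6 gives $|e_{\rm noi}|\le\sigma\sqrt{2KB\log(2/\delta')/n}$ outside a further event of probability $\delta'$. Substituting in (6) and taking a union bound over the two arms proves (7). ∎

**Proposition 4.8.** Let $B^*$ be the power of two in $[1/\eta,2/\eta)$. Then $2\le B^*\le n$. Its check passes with probability at least $1-\delta'$, and in that case the chosen $B$ is at most $B^*$.

Theorem 4.4(b) is deterministic and does not require $B\ge1/\eta$. Lemma 4.5 does not involve $B$. The bounds above on $e_{\rm bal}$, $e_{\rm app}$ and the total weight therefore hold for the chosen $B$.

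Apply Lemma 4.6 to each power of two $B\le B^*$ at level $\delta'B/(2B^*)$. These levels sum to at most $\delta'$, and

$$B\log\frac{4B^*}{B\delta'}\le B^*\log\frac4{\delta'}.$$

So the noise bound also holds, up to a constant. ∎

## E. Proof of Theorem 5.1(a)

**Affine functions.** For $\|x\|=1$, we have $\mathbb E\cos\langle w,x\rangle=e^{-1/2}$ and $\mathbb E[w\sin\langle w,x\rangle]=e^{-1/2}x$. It follows that

$$g(w,u)=2\sqrt e\,(\alpha\cos u-\langle v,w\rangle\sin u)$$

represents $\alpha+\langle v,\cdot\rangle$ on the sphere. Since $\mathbb Eg^2=2e(\alpha^2+\|v\|^2)$,

$$\|\alpha+\langle v,\cdot\rangle\|_{\mathcal H}\le3\sqrt{\alpha^2+\|v\|^2}.\tag{10}$$

In all three lower bounds, control outcomes are identically zero.

**Step 1: Outcomes.** Set

$$m=\min\{n,\lfloor1/(4\eta)\rfloor\},\qquad N=\lfloor n/m\rfloor,\qquad J=1+\lfloor V/2\rfloor,\qquad K=\lceil N/J\rceil,$$

and let $p=K+1$. Split the first $Nm\ge n/2$ units into $N$ groups of $m$ consecutive units. Collect the groups into at most $J$ consecutive blocks of at most $K$ groups each.

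Every unit in the $j$th group of a block has the $j$th standard basis vector as its covariate, and this group carries a sign $\zeta_j$. Within the block, treated outcomes equal

$$r_1(x)=\frac1{3\sqrt K}\sum_j\zeta_jx^{(j)}$$

without noise. By (10), each such function has norm at most $1$. The total drift is at most $2(J-1)\le V$.

Leftover units keep the last outcome function. They have propensity $1/2$ and the last basis vector as covariate, where that function vanishes.

**Step 2: Treatments.** Fix $s\in\{\pm1\}$. Independently for each group, draw its sign and its treatment pattern $\boldsymbol a\in\{0,1\}^m$ from

$$\mathbb P_s(\zeta,\boldsymbol a)=\tfrac12\,\mathrm{Ber}(2\eta)^{\otimes m}(\boldsymbol a)\,\big(1+\tfrac13s\zeta\,\mathbf 1\{\boldsymbol a=0\}\big).$$

Condition on the signs. If an earlier unit in the group was treated, the next propensity is $2\eta$. Otherwise, with $l$ units of the group still unassigned, it is

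$$\frac{2\eta}{1+\frac13s\zeta(1-2\eta)^l}\in[\tfrac32\eta,3\eta]\subset[\eta,1-\eta].$$

Thus $\mathbb P_s$ is a mixture of admissible streams.

**Step 3: Indistinguishability.** A group's sign is observed only when $\boldsymbol a\ne0$. The observed data therefore have the same law for both values of $s$, and so does $\hat\theta$.

On the other hand, $s\,\mathbb E_s\zeta=\frac13(1-2\eta)^m\ge\frac16$, so $s\,\mathbb E_s\theta_n\ge1/(36\sqrt K)$. For one value of $s$, the risk is at least $1/(36\sqrt K)$.

Finally, $N\le1+8\eta n$ and $J\ge(1+V)/3$, so $K\le2+24\eta n/(1+V)$. ∎

## F. Proof of Theorem 5.1(b)

**Setup.** Here and in Appendix G, covariates are i.i.d. from the uniform law $P$ on the cube $\{\pm p^{-1/2}\}^p$. Draw $v\sim N(0,I_p)$ independently of the covariates and the seed, and put

$$Z=\langle v,x\rangle,\qquad\gamma=\frac1{7\sqrt p},\qquad r_1(x)=\gamma(Z+\vartheta),$$

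where $|\vartheta|\le1/2$. Treated outcomes are $\pm1$ with mean $r_1(x)$. If $\|v\|\le2\sqrt p$, then (10) gives $|r_1|\le\|r_1\|_{\mathcal H}\le1$. For larger $v$, we use $r_1=0$.

We use two standard facts about an $L$-Lipschitz function $F$ of $v$ (Boucheron et al., 2013, Theorems 5.6 and 3.20):

$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2L^2)},\qquad\operatorname{Var}F\le L^2.\tag{11}$$

Write $\mathbb E_Q$ for the average over a nonempty subset $Q$ of the cube. For a unit vector $u$ and $t>0$, Jensen's inequality gives $\exp(t\,\mathbb E_Q|\langle u,x\rangle|)\le2e^{t^2/(2p)}/P(Q)$. Optimizing over $t$ yields

$$\mathbb E_Q|\langle u,x\rangle|\le\sqrt{2\log(2/P(Q))/p}.\tag{12}$$

For this proof, take

$$N=100n,\qquad p=\big\lceil1600\log(2N^4)\log(2^{M+2}N^4)\big\rceil\lesssim(M+\log n)\log n .$$

**Step 1: A reference value function.** In the *reference stream*, treatments are fair coins and treated outcomes are fair signs. Choose $\vartheta\in\{\pm0.1\}$ so that the event $\mathcal A=\{\vartheta\hat\theta\le0\}$ has reference probability at least $1/2$.

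Fix the seed. Let $U_i(s)$ be the probability of $\mathcal A$ when the estimator is placed in state $s$ after unit $i$ and then reads the reference stream.

For a time $i$ and previous state $s$, let $u_{a,y}(x)$ be the mean of $U_i(s_i)$ over the private coins when unit $i$ is $(x,a,y)$. Only the pairs $(a,y)=(0,0),(1,1),(1,-1)$ occur, and

$$U_{i-1}(s)=\mathbb E_P\big[\tfrac12u_{0,0}+\tfrac14u_{1,1}+\tfrac14u_{1,-1}\big].$$

Divide $[0,1]$ into $N$ equal intervals. For each $(i,s)$, the intervals that contain the three values $u_{a,y}(x)$ partition the cube into at most $N^3$ cells. Call a cell *large* if $P(Q)\ge N^{-4}$. The other cells have total mass at most $1/N$. None of these partitions depends on $v$.

**Step 2: Every large cell is balanced.** As functions of $v$, the quantities $\mathbb E_QZ$ and $\mathbb E_Q|Z|$ have means $0$ and $\sqrt{2/\pi}$. By (12), both are $\sqrt{2\log(2N^4)/p}$-Lipschitz when $Q$ is large. By (11), the conditions

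$$|\mathbb E_QZ|\le0.05,\qquad\mathbb E_Q|Z|\ge0.7\tag{13}$$

fail with probability at most

$$4\exp\Big(-\frac{p}{1600\log(2N^4)}\Big)\le2^{-M}N^{-4}.$$

There are at most $n2^MN^3$ cells over all $(i,s)$. So (13) holds for every large cell with probability at least $0.99$. Chebyshev's inequality also gives $\mathbb P(\|v\|>2\sqrt p)\le2/(9p)\le0.01$. Call $(v,\omega)$ *good* if $\|v\|\le2\sqrt p$ and (13) holds for every large cell.

**Step 3: The policy.** Suppose $(v,\omega)$ is good. At time $i$, use the partition for $(i,s_{i-1})$. On a large cell $Q$, put

$$\chi=\tfrac12(\operatorname{sgn}Z-\mathbb E_Q\operatorname{sgn}Z).$$

Then $|\chi|\le1$ and $\mathbb E_Q\chi=0$. By (13), $\mathbb E_Q[\chi Z]\ge\frac12(0.7-0.05)=0.325$. Assign treatment with probability

$$\pi(x)=\frac12-\frac{\mathbb E_QZ+\vartheta}{2\,\mathbb E_Q[\chi Z]}\,\chi(x).$$

The coefficient of $\chi$ has absolute value at most $0.15/0.65<1/4$, so $\pi\in[1/4,3/4]$. On the remaining cells, and whenever $(v,\omega)$ is not good, take $\pi=1/2$.

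On a large cell, $\mathbb E_Q\pi=\frac12$ and $\mathbb E_Q[\pi r_1]=0$. Given $x_i\in Q$, the pair $(a_i,y_i)$ therefore has exactly its reference probabilities $(\frac12,\frac14,\frac14)$.

Each $u_{a,y}$ varies by at most $1/N$ on a cell, and the small cells have mass at most $1/N$. Hence, for good $(v,\omega)$,

$$\mathbb E[U_i(s_i)\mid s_{i-1},v,\omega]\ge U_{i-1}(s_{i-1})-2/N .$$

Summing over $i$ gives $\mathbb P(\mathcal A\mid v,\omega)\ge U_0(s_0)-0.02$.

**Step 4: Conclusion.** Averaging over $(v,\omega)$, the event that $(v,\omega)$ is good and $\mathcal A$ occurs has probability at least $0.46$.

The variable $\frac1n\sum_i\langle v,x_i\rangle$ has second moment $1/n$. It exceeds $0.05$ in absolute value with probability at most $400/n\le0.01$.

So, with probability at least $0.45$, we have $\vartheta\hat\theta\le0$, while $\theta_n$ has the sign of $\vartheta$ and $|\theta_n|\ge\gamma/20$. The average risk is therefore at least a constant times $p^{-1/2}$. The same bound holds for some fixed $v$ and some fixed covariate sequence. ∎

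## G. Proof of Theorem 5.1(c)

We use the setup of Appendix F, with $p$ chosen below. For a standard normal variable $G$, let

$$\vartheta=\tfrac12\mathbb E[G\tanh G]\in(0,\tfrac12),\qquad f(z)=(2-\tanh z)(z+\vartheta).$$

Then $\mathbb Ef(G)=0$ and $|f'|\le5$.

We compare two i.i.d. streams with the same propensity $\pi(x)=\eta(2-\tanh Z)\in[\eta,3\eta]$. The first has $r_1=\gamma(Z+\vartheta)$ and ATE $\gamma\vartheta$. The second has $r_1=0$ and ATE $0$.

**Step 1: Reduction to cells.** Condition on all of the estimator's randomness. For each $(i,s)$, group the covariates by the three next states they produce under the three possible pairs $(a,y)$. This gives at most $8^M$ cells, which do not depend on $v$. Define

$$F_{i,s}(v)=\Big(\sum_QP(Q)\,(\mathbb E_Qf(Z))^2\Big)^{1/2}.$$

Let $Q_i$ be the cell that contains $x_i$. The transcript $(Q_i,a_i,y_i)_{i\le n}$ determines all states and the output.

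Suppose $\|v\|\le2\sqrt p$. Given the past transcript, $(Q_i,a_i)$ has the same law in both streams. Given also $Q_i=Q$ and $a_i=1$, the outcome is a fair sign in the second stream. In the first, it has mean $m_Q=\mathbb E_Q[\pi r_1]/\mathbb E_Q\pi$, where $|m_Q|\le\gamma|\mathbb E_Qf(Z)|$.

The Kullback–Leibler divergence of a sign with mean $m$ from a fair sign is at most $m^2$. Since $\pi\le3\eta$, the chain rule bounds the divergence between the transcripts by

$$3\eta\gamma^2\sum_{i=1}^n\max_sF_{i,s}(v)^2 .\tag{14}$$

**Step 2: Averaging over $v$.** Each $\mathbb E_Qf(Z)$ has mean zero over $v$. By (11) and (12), its variance is at most $50\log(2/P(Q))/p$. A partition into at most $8^M$ cells has entropy at most $M\log8$, so

$$\mathbb EF_{i,s}^2\le140M/p.$$

Conditional expectation contracts $L^2(P)$, and $\mathbb E_P\langle u,x\rangle^2=\|u\|^2/p$. Thus $F_{i,s}$ is $(5/\sqrt p)$-Lipschitz in $v$. Applying (11), taking a union bound over the $2^M$ states and integrating the tail gives

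$$\mathbb E\max_sF_{i,s}^2\lesssim M/p .$$

The mean of (14), over $v$ and the estimator's randomness, is therefore $O(\eta nM/p^2)$.

**Step 3: Conclusion.** Choose $p=\lceil c\sqrt{\eta nM}\rceil$, with the universal constant $c$ large enough that this mean is at most $1/4$. By Markov's inequality, the average of (14) over the estimator's randomness exceeds $1/2$ with probability at most $1/2$ over $v$. Also $\mathbb P(\|v\|>2\sqrt p)\le1/4$. Fix a $v$ that avoids both events.

By Pinsker's inequality, the two laws of $\hat\theta$ are within $1/2$ in total variation. On one of the two streams, the error is then at least $\gamma\vartheta/2$ with probability at least $1/4$. Since $\gamma\gtrsim(\eta nM)^{-1/4}$, the claim follows. ∎
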